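# EFFICIENCY OF INVERSE ESTIMATORS UNDER DATA-DRIVEN REGULARIZATION

Claude

*Autonomous unpublished manuscript*

We consider density deconvolution on $\mathbb R^d$ or a torus, with a known, suitably dominated error density. We ask whether the inverse estimator of a linear functional remains asymptotically linear when the regularization parameter is an arbitrary statistic of order $O_P(n^{-1/2})$. This property gives Hájek–Le Cam efficiency when the tangent space is maximal. It is shown to hold for all functionals in the range of the adjoint operator if and only if the regularized inverse converges almost everywhere for every square integrable function. For spectral cut-off with Laplace errors it is therefore equivalent to Carleson's theorem. Within a class of piecewise smooth errors on the circle, Tikhonov's method has the property exactly when the error is ordinary smooth. For the other errors of the class we find the exact order of the lower bound that must be imposed on the parameter.

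*Key words and phrases:* inverse estimation, asymptotic efficiency, data-driven regularization, almost everywhere convergence, boxcar deconvolution.

**1. Introduction.** Van Rooij, Ruymgaart and van Zwet [15] proved that spectral cut-off estimators of linear functionals are asymptotically efficient when the tangent space has codimension one. Their regularization parameter is nonrandom, and their influence functions have integrable spectral transforms. In applications the parameter is chosen after looking at the data, and the influence function may be merely square integrable. Does efficiency survive, whatever that choice may be?

For deconvolution, Söhl and Trabs [16] proved efficiency for further functionals with a nonrandom bandwidth, and Trabs [18] obtained information bounds under weak assumptions. Particular data-driven choices are studied in [3] and, for direct observations, in [7]. Consistency of kernel estimators uniformly in the bandwidth is the subject of [6]. We know of no earlier condition that is necessary and sufficient for all choices to be harmless.

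Only parameters of order $O_P(n^{-1/2})$ are considered, which makes the bias negligible. The answer then has three parts.

Section 3 shows that a choice is harmless if the part of the spectrum above it has measure $O_P(n)$. Section 4 removes this restriction and obtains a dichotomy. If the regularized inverse converges almost everywhere for every function in $L^2$, all choices are harmless. If it does not, some choice makes the estimator of some functional inconsistent.

Section 5 shows that the second alternative occurs for simple errors. It occurs for every step density on the circle that defines an injective operator, in particular for the periodic boxcar model [9]. In these models the spectral cut-off, Tikhonov and Landweber reconstructions of some continuous density diverge almost everywhere, and the bound of Section 3 is sharp. It also occurs for a log-concave error in the plane whose characteristic function has no zeros. The harmful choices are constructed for the purpose, and nothing is claimed against any customary selector.

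Two ideas are borrowed. Random signs and translations, used in Section 4, go back to Stein [17]. The counterexamples use the tree ordering of Nikishin and Ul'yanov [14], in the form that Karagulyan [10] devised for directional Hilbert transforms. It is classical that *some* rearrangement of an $L^2$ Fourier series can diverge almost everywhere (see [11], [12]). Here the ordering cannot be chosen, since the error distribution prescribes it.

The model is as follows. Let $\mathbb X$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $Q=[0,1)^d$. The observations $X_1,\dots,X_n$ are i.i.d. with density
$$p=K\theta=r*\theta,\qquad \theta\in\Theta, \tag{1.1}$$
where $r$ is a known density and $\Theta$ is the class of square integrable densities. We write $e_t(x)=e^{2\pi i t\cdot x}$, $\tilde h(t)=\int h\bar e_t$ and $\rho=|\tilde r|$. The measure $\Sigma$ on the frequencies is Lebesgue measure on $\mathbb R^d$ or counting measure on $\mathbb Z^d$. The norm of $L^2=L^2(\mathbb X)$ is $\|\cdot\|$, and functions are real unless stated otherwise.

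**Assumption A.** We have $\rho>0$ $\Sigma$-almost everywhere. There are a density $r_1$ and a number $M$ such that $r(x+u)\le Mr_1(x)$ for all $x\in\mathbb X$, $u\in Q$.

On a torus the second condition only says that $r$ is bounded. In general it implies $r\le M$, $p\le M$ and $\rho\in L^2(\Sigma)$.

**2. Construction of the estimators and preliminaries.** A filter is a family of measurable functions $\phi_\alpha:[0,1]\to[0,1]$, $0<\alpha\le1$.

**Assumption B.** The filter is either the *cut-off* $\phi_\alpha(u)=\mathbf 1_{\{u\ge\alpha\}}$, or it is *smooth*. The latter means that it is continuously differentiable in $\alpha$ and
$$|\phi_\alpha(u)-\mathbf 1_{\{u\ge\alpha\}}|+\alpha|\partial_\alpha\phi_\alpha(u)|\le C\min(u/\alpha,\alpha/u)^2. \tag{2.1}$$

Tikhonov's filter $u^2/(u^2+\alpha^2)$ and Landweber's filter $1-(1-u^2)^{1/\alpha^2}$ are smooth. Assumptions A and B are in force throughout. Unless indicated, the constants $c,C$ and those implied by $\asymp$ depend only on $r$ and the filter.

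With $\hat\chi(t)=n^{-1}\sum_i\bar e_t(X_i)$, the inverse estimator is the function $\hat\theta_\alpha\in L^2$ with Fourier transform $\phi_\alpha(\rho)\hat\chi/\tilde r$. Its mean is $S_\alpha\theta$, where
$$S_\alpha h=\int\phi_\alpha(\rho)\,\tilde h\,e_t\,d\Sigma,\qquad \|S_\alpha h\|_\infty\le C\alpha^{-2}\int\rho^2|\tilde h|\,d\Sigma<\infty. \tag{2.2}$$
For the cut-off we write $E_\alpha$ instead of $S_\alpha$. Since $S_\alpha h(x)$ is left continuous in $\alpha$, all suprema below reduce to countable ones.

We estimate $\langle\theta,f\rangle$ for $f=K^*g$, $g\in L^2$. Put $\mathbb G_nh=n^{-1/2}\sum_i\{h(X_i)-\mathbf Eh(X_1)\}$, so that $\mathbf E|\mathbb G_nh|^2\le M\|h\|^2$. Parseval's identity gives $\langle\hat\theta_\alpha,f\rangle=n^{-1}\sum_iS_\alpha g(X_i)$, whence
$$\sqrt n\,\langle\hat\theta_\alpha-\theta,f\rangle=\mathbb G_nS_\alpha g+\sqrt n\,\langle p,S_\alpha g-g\rangle. \tag{2.3}$$
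Because $(1-\phi_\alpha(\rho))\rho/\alpha\le C\min(1,\alpha/\rho)$, dominated convergence yields
$$|\langle p,S_\alpha g-g\rangle|\le\int(1-\phi_\alpha(\rho))\rho\,|\tilde\theta\tilde g|\,d\Sigma=o(\alpha),\qquad\alpha\to0. \tag{2.4}$$

A *rule* is any sequence of statistics $\hat\alpha_n\in(0,1]$ with $\hat\alpha_n=O_P(n^{-1/2})$. The property under investigation is
$$\sqrt n\,\langle\hat\theta_{\hat\alpha_n}-\theta,f\rangle=\mathbb G_ng+o_P(1). \tag{2.5}$$

If the tangent space at $\theta$ has codimension one, then $g-\mathbf Eg(X_1)$ is the efficient influence function and (2.5) gives asymptotic efficiency. This is the case for Laplace errors on the line [15, Section 5].

It is also the case on a torus whenever $\theta$ is bounded away from zero. Indeed, $K$ maps the trigonometric polynomials $h$ of mean zero onto themselves. Hence the scores $Kh/p$ of the curves $\theta+sh$ are dense among the centered functions in $L^2(p)$. In this situation $K^*L^2$ consists of exactly the differentiable functionals in $L^2$ [19].

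To allow smaller classes of functionals, let $W:(0,1]\to[1,\infty)$ be nonincreasing. Let $H_W$ be the Hilbert space of those $h$ for which
$$\|h\|_W^2=\int W(\rho)|\tilde h|^2\,d\Sigma<\infty .$$
The choice $W=1$ gives $L^2$.

**Lemma 2.1.** *Let $I_n\subset(0,1]$ be intervals. Suppose that for each $\eta>0$ there is $C_\eta$ such that*
$$\mathbf P\Big\{\sup_{\alpha\in I_n}|\mathbb G_nS_\alpha h|>C_\eta\|h\|_W\Big\}\le\eta\quad\text{for all } n \text{ and all } h\in H_W. \tag{2.6}$$
*Then, for every $g\in H_W$ and every rule, (2.5) holds on the events $\{\hat\alpha_n\in I_n\}$.*

*Proof.* By (2.3) and (2.4) we need only treat $\mathbb G_n(S_{\hat\alpha_n}g-g)$. Put $g_0=E_\delta g$, so that $\tilde g_0$ is integrable. Then
$$|\mathbb G_n(S_\alpha g_0-g_0)|\le C(\alpha/\delta)^2\int|\tilde g_0|\,|\mathbb G_ne_t|\,d\Sigma ,$$
and the integral has bounded expectation. So the contribution of $g_0$ is $o_P(1)$. That of $g-g_0$ is controlled by (2.6), because $\|g-g_0\|_W\to0$ as $\delta\to0$. ∎

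The next lemma is Banach's principle.

**Lemma 2.2.** *For $h$ in a Banach space let $T_nh=\sup_j|T_{nj}h|$, where the random variables $T_{nj}h$ are linear in $h$ and continuous in probability. Suppose that, for each $h$, $\sup_n\mathbf P\{T_nh>b\}\to0$ as $b\to\infty$. Then for each $\eta>0$ there is $C_\eta$ with $\mathbf P\{T_nh>C_\eta\|h\|\}\le\eta$ for all $n$ and $h$.*

*Proof.* The sets $\{h:\sup_n\mathbf P\{T_nh>b\}\le\eta/2\}$, $b\in\mathbb N$, are closed and cover the space. One of them contains a ball, by Baire's theorem. Take differences of its elements and use homogeneity. ∎

We also need a reduction to dyadic values of the parameter, of a kind familiar from the summation of orthogonal series.

**Lemma 2.3.** *Let the filter be smooth, and let $Z$ be either the identity or $\mathbb G_n$. With $\|\cdot\|_2$ the norm of $L^2(\mathbb X)$ or $L^2(\mathbf P)$ respectively,*
$$\sum_{j\ge0}\Big\|\sup_{2^{-j-1}<\alpha\le2^{-j}}|Z(S_\alpha h-E_{2^{-j}}h)|\Big\|_2^2\le C\|h\|^2 .$$

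*Proof.* The supremum is at most
$$|Z(S_{2^{-j}}h-E_{2^{-j}}h)|+\int_{2^{-j-1}}^{2^{-j}}|Z(\alpha\partial_\alpha S_\alpha h)|\,\frac{d\alpha}\alpha .$$
Square this, apply the Cauchy–Schwarz inequality, and use $\|Zh\|_2\le C\|h\|$ and (2.1). It remains to note that $\min(\rho/\alpha,\alpha/\rho)^4$ has a bounded sum over $\alpha=2^{-j}$ and a bounded integral with respect to $d\alpha/\alpha$. ∎

For a smooth filter, therefore, $S_\alpha h\to h$ almost everywhere if and only if $E_{2^{-j}}h\to h$ almost everywhere. By Plancherel's theorem we may further replace $E_{2^{-j}}$ by any operators whose multipliers $\mu_j$ satisfy
$$\sum_j|\mu_j-\mathbf 1_{\{\rho\ge2^{-j}\}}|^2\le C. \tag{2.7}$$

**3. Rules of moderate dimension.** Let $D(\alpha)=\Sigma\{\rho\ge\alpha\}$. On a torus this is the number of Fourier coefficients that the cut-off retains.

**Theorem 3.1.** *If a rule satisfies $D(\hat\alpha_n)=O_P(n)$, then (2.5) holds for every $g\in L^2$.*

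*Proof.* It suffices to verify (2.6) with $W=1$ and $I_n=\{\alpha:D(\alpha)\le bn\}$, for each fixed $b$. If $\alpha\in I_n$ and $v=E_\alpha v$, then $\|v\|_\infty^2\le bn\|v\|^2$. Hence
$$\mathbf E(\mathbb G_nv)^4\le3M^2\|v\|^4+4Mn^{-1}\|v\|_\infty^2\|v\|^2\le(3M^2+4bM)\|v\|^4. \tag{3.1}$$

Take $\alpha_1>\dots>\alpha_N$ in $I_n$. Put $Y_0=0$ and $Y_j=\mathbb G_nE_{\alpha_j}h$. The increments of $E_{\alpha_j}h$ are orthogonal, so (3.1) gives
$$\mathbf E(Y_j-Y_i)^4\le\Big(\sum_{i<l\le j}u_l\Big)^2$$
for nonnegative numbers $u_l$ with $\sum u_l\le C_b\|h\|^2$. By [2, Theorem 10.2], such a bound implies $\mathbf P\{\max_j|Y_j|\ge\lambda\}\le C\lambda^{-4}(\sum u_l)^2$, with $C$ absolute.

This proves (2.6) for the cut-off. Lemma 2.3 transfers it to smooth filters, because $\alpha\in I_n$ and $\alpha\le2^{-j}$ imply $2^{-j}\in I_n$. ∎

Since $D(\alpha)\le\|r\|^2\alpha^{-2}$, the theorem always covers $\alpha=n^{-1/2}$.

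**4. Unrestricted rules and almost everywhere convergence.**

**Theorem 4.1.** *For each $W$ the following statements are equivalent.*

(a) *For every $h\in H_W$ we have $S_\alpha h\to h$ almost everywhere as $\alpha\to0$.*

(b) *For every $\theta\in\Theta$, every $g\in H_W$ and every rule, (2.5) holds.*

(c) *There is a $\theta\in\Theta$ at which $\langle\hat\theta_{\hat\alpha_n},K^*g\rangle=O_P(1)$ for every $g\in H_W$ and every rule.*

*Proof.* Put $S^*h=\sup_\alpha|S_\alpha h|$. We first note that (a) is equivalent to $S^*h<\infty$ almost everywhere for all $h\in H_W$. One direction follows from (2.2). Conversely, finiteness and Lemma 2.2 give, for each $\eta>0$,
$$|\{u\in Q:S^*h(u)>C_\eta\|h\|_W\}|\le\eta,\qquad h\in H_W. \tag{4.1}$$
The convergence in (a) is uniform on the dense set of functions $E_\delta h$. So (4.1) and translation invariance give (a).

*(a) implies (b).* We verify (2.6) for $I_n=(0,1]$. Let $p_1=r_1*\theta$. By Assumption A,
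$$p\le Mp_1(\cdot-u)\quad\text{for all }u\in Q. \tag{4.2}$$
Let $Y_1,Y_2,\dots$ be i.i.d. with density $p_1$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. Put $N=\lceil nM/\eta\rceil$ and consider the random function
$$F=\sum_{i\le N}\varepsilon_i\,h(Y_i+\cdot),\qquad \mathbf E\|F\|_W^2=N\|h\|_W^2 .$$
Put $\lambda=C_\eta\sqrt{N/\eta}\,\|h\|_W$. By (4.1), Markov's inequality and Fubini's theorem, $\int_Q\mathbf P\{S^*F(u)>\lambda\}\,du\le2\eta$. As $S_\alpha$ commutes with translations, there is a nonrandom $u\in Q$ with
$$\mathbf P\Big\{\sup_\alpha\Big|\sum_{i\le N}\varepsilon_iS_\alpha h(Y_i+u)\Big|>\lambda\Big\}\le2\eta. \tag{4.3}$$

Now accept the point $Y_i+u$ with probability $p(Y_i+u)/(Mp_1(Y_i))$, which is at most one by (4.2). The accepted points are i.i.d. with density $p$. The index of the $n$th one has mean $nM$, so it exceeds $N$ with probability at most $\eta$.

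Given the points and the acceptances, the terms in (4.3) are independent and symmetric. Deleting some of them therefore at most doubles the probability. Keeping the first $n$ accepted terms, we obtain
$$\mathbf P\Big\{\sup_\alpha\Big|\sum_{i\le n}\varepsilon_iS_\alpha h(X_i)\Big|>\lambda\Big\}\le5\eta .$$
Finally, for $x^2\ge8M\|h\|^2$ the symmetrization inequality [20, Lemma 2.3.7] reads
$$\mathbf P\Big\{\sup_\alpha|\mathbb G_nS_\alpha h|>x\Big\}\le4\,\mathbf P\Big\{\sup_\alpha\Big|\sum_{i\le n}\varepsilon_iS_\alpha h(X_i)\Big|>\frac{x\sqrt n}4\Big\}.$$
Since $\lambda/\sqrt n\le C'_\eta\|h\|_W$, this proves (2.6), and Lemma 2.1 gives (b).

It is clear that (b) implies (c).

*(c) implies (a).* Fix $g\in H_W$. Let $\mathcal E_n$ be the event that $\sum_{i\le n}S_\alpha g(X_i)$ is unbounded in $\alpha$. By (2.2) this can only happen as $\alpha\to0$. On $\mathcal E_n$ let $\hat\alpha_n$ be the first rational $\alpha\le n^{-1/2}$, in a fixed enumeration, with $|\langle\hat\theta_\alpha,K^*g\rangle|>n$. Elsewhere put $\hat\alpha_n=n^{-1/2}$. This is a rule, so $\mathbf P(\mathcal E_n)\to0$.

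Outside $\mathcal E_n\cup\mathcal E_{n+1}$ we have $S^*g(X_{n+1})<\infty$. Hence the set $\{S^*g=\infty\}$ has probability zero under $p$. The same argument applies to all translates of $g$. Integrating over the translation shows that this set has Lebesgue measure zero. ∎

**Corollary 4.1.** *Let $d=1$ and let $\lambda$ be a positive nonincreasing function. Statements (a)–(c) hold with $W=1$ in each of the following cases:*

(i) *the filter is the cut-off and $\rho(t)=\lambda(|t|)$;*

(ii) *the filter is smooth and $\rho(t)\asymp\lambda(|t|)$;*

(iii) *the filter is smooth, $\mathbb X=\mathbb R$, and $r$ is uniform on an interval.*

*Proof.* Carleson's theorem states that the symmetric partial Fourier sums or integrals of an $L^2$ function converge to it almost everywhere [4], [13]. This is (a) in case (i). In case (ii) the multipliers $\mu_j=\mathbf 1_{\{\lambda(|t|)\ge2^{-j}\}}$ satisfy (2.7), and Carleson's theorem applies again.

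In case (iii), $\rho(t)=|\sin\pi at|/(\pi a|t|)$, and
$$\{\rho\ge2^{-j}\}=\{\pi a|t|\le2^j\}\setminus Z_j,\qquad Z_j=\{\pi a|t|\le2^j,\ |\sin\pi at|<2^{-j}\pi a|t|\}.$$
The intervals $J_k=[k,k+1)$ satisfy $\sum_j|Z_j\cap J_k|\le C$, the terms being dominated by a geometric series. Majorize $\mathbf 1_Q$ by a Schwartz function and expand the square. This gives
$$\int_Q\Big|\int_{Z_j}\tilde he_t\,dt\Big|^2dx\le C\sum_k\Big(\int_{Z_j\cap J_k}|\tilde h|\Big)^2\le C\sum_k|Z_j\cap J_k|\int_{J_k}|\tilde h|^2 .$$
The right side is summable in $j$. So the contribution of $Z_j$ tends to zero almost everywhere, and Carleson's theorem completes the proof. ∎

Two remarks may be added.

1. Case (i) contains the Laplace example of [15]. Theorem 4.1 shows that the appeal to Carleson's theorem cannot be avoided: efficiency in that example, for all rules and all $g\in L^2$, implies the theorem for Fourier integrals.

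2. If $\rho$ is radial and strictly decreasing on $\mathbb R^d$, $d\ge2$, then (b) for the cut-off with $W=1$ is equivalent to almost everywhere convergence of spherical partial Fourier integrals in $L^2$.

**5. Examples: errors for which the rule matters.**

A. *Piecewise smooth errors on the circle.* In parts A–E we take $\mathbb X=\mathbb T$.

**Assumption C.** For some $\gamma>1/2$,
$$|k|^\gamma\rho(k)=|A(k)|+o(1)\quad\text{as }|k|\to\infty,\qquad A(k)=\sum_{l=1}^\nu c_le^{2\pi ika_l},$$
where $A$ vanishes identically on no infinite arithmetic progression.

Suppose that $r$ is piecewise smooth, that its lowest derivative with jumps has order $\gamma-1$, and that the distances between these jumps are irrational. Integration by parts and a Vandermonde determinant then verify Assumption C. The assumption also holds for *every* step density with $\rho>0$. In that case $\tilde r(k)=A(k)/k$ for $k\ne0$, and $A(0)=0$ because the jumps add up to zero.

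Since $A$ is almost periodic, $\inf_k|A(k)|>0$ is equivalent to ordinary smoothness, that is, to $\rho(k)\asymp(1+|k|)^{-\gamma}$. For smooth filters this condition decides between the two alternatives.

**Theorem 5.1.** *Let Assumption C hold and let $W=1$.*

(i) *If $\inf|A|>0$ and the filter is smooth, then (a)–(c) hold.*

(ii) *If $\inf|A|=0$, then (a)–(c) fail for every filter. Moreover, let $\alpha(n)\to0$ with $\inf_n\alpha(n+1)/\alpha(n)>0$. Then there is a continuous density $\theta$ with $\frac12\le\theta\le\frac32$ such that*
$$\limsup_{n\to\infty}|\mathbf E\hat\theta_{\alpha(n)}(x)|=\infty\quad\text{for almost every }x. \tag{5.1}$$

We do not decide the case of the cut-off when $\inf|A|>0$ and $\rho$ is not monotone. When $\inf|A|=0$, the harmless range of the parameter can be determined exactly.

**Theorem 5.2.** *Let Assumption C hold with $\inf|A|=0$. Let $\theta\in\Theta$ and $0<\delta_n\le n^{-1/2}$.*

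(i) *If $\liminf n^\gamma\delta_n>0$, then (2.5) holds for every $g\in L^2$ and every rule with $\hat\alpha_n\ge\delta_n$.*

(ii) *If $\liminf n^\gamma\delta_n=0$, there are $g\in L^2$ and a rule with $\delta_n\le\hat\alpha_n\le n^{-1/2}$ for which $\sqrt n\langle\hat\theta_{\hat\alpha_n}-\theta,K^*g\rangle$ is not bounded in probability.*

Part (i) of Theorem 5.1 is Corollary 4.1(ii). Part (i) of Theorem 5.2 follows from Theorem 3.1, because $D(\alpha)\le C\alpha^{-1/\gamma}$. The second parts need some preparation.

B. *A bounded polynomial with large rearranged sums.* The two lemmas of this part hold for any $\mathbb X$. The first is a bounded polynomial version of the construction in [10]. No constant $c$ or $C$ below depends on $m$.

**Lemma 5.1.** *Let $m\ge1$ and $N=2^m-1$. There are a positive integer $L\le Cm^3$, a permutation $\tau$ of $1,\dots,N$, and real trigonometric polynomials*
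$$\Psi_i(y)=\Phi_i(y_1,\dots,y_{i-1})\cos2\pi y_i,\qquad i=1,\dots,N,$$
*of degree at most $L$ in each variable, with the following property. Let $z_1,\dots,z_N\in\mathbb Z^d$ have positive first coordinates $k_i$ with $k_i\ge5Lk_{i-1}$. Put $F_i(x)=\Psi_i(z_1\cdot x,\dots,z_N\cdot x)$ and $F=\sum_iF_i$. Then $|F|\le2$, and*
$$\max_{1\le j\le N}\Big|\sum_{\tau(i)\le j}F_i\Big|\ge c_0\sqrt m \tag{5.2}$$
*on a set $V\subset Q$ of measure at least $c_0=1/(16\pi)$.*

*Proof.* Let $P_+$ be the Fejér mean of order $L_0\ge1$ of the indicator of $\{\cos2\pi y>0\}$, and let $P_-=1-P_+$. Then $0\le P_\pm\le1$ and
$$\int P_+\cos2\pi y\,dy\ge\frac1{2\pi}.$$
The product $P_+P_-$ is bounded by the distance between $P_+$ and the indicator, so $\int P_+P_-\le CL_0^{-1/2}$. Choose $L_0\le Cm^2$ with $\int P_+P_-\le1/(8m)$, and put $L=(m+1)L_0$.

Consider the binary tree of words $v$ in the letters $-$ and $+$. Words of length less than $m$ are nodes, and words of length $m$ are leaves. Number the nodes level by level, and attach a variable $y_v$ to each. Order all words by the value of $\sum_lv_l2^{-l}$, and let $\tau(v)$ be the rank of the node $v$ among the nodes. Define
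$$R_\emptyset=1,\qquad R_{v\pm}=R_vP_\pm(y_v),\qquad d_l=\sum_{|v|=l}R_v\cos2\pi y_v,$$
$$\Pi_l=\prod_{l'<l}\big(1+i\,d_{l'}/\sqrt m\big),\qquad \Psi_v=m^{-1/2}(\operatorname{Re}\Pi_{|v|})R_v\cos2\pi y_v .$$

Since $\sum_{|v|=l}R_v=1$, we have $|d_l|\le1$ and $|\Pi_l|\le\sqrt e<2$. Integrating the variables of the last level first gives $\int\Pi_l=1$. Moreover
$$\sum_v\Psi_v=\sum_{l<m}\operatorname{Im}(\Pi_{l+1}-\Pi_l)=\operatorname{Im}\Pi_m,\qquad \sum_v|\Psi_v|\le2\sqrt m .$$
In particular $|F|\le2$.

Average the partial sums over the leaves $\omega$ with the weights $R_\omega$:
$$U=\sum_\omega R_\omega\sum_{v<\omega}\Psi_v=\sum_v\Psi_v\sum_{\omega>v}R_\omega .$$
The leaves to the right of $v$ descend from $v+$, or from $u+$ for certain ancestors $u$ of $v$. So $\sum_{\omega>v}R_\omega$ equals $R_vP_+(y_v)$ plus terms free of $y_v$, and these terms are orthogonal to $\Psi_v$.

Put $\Gamma_l=\sum_{|v|=l}R_v^2$. Then $\Gamma_l\le1$ and $\int\Gamma_l=(1-2\int P_+P_-)^l\ge3/4$. Hence $\int\Gamma_l\operatorname{Re}\Pi_l\ge1-2\cdot\frac14=\frac12$, and
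$$\int U=m^{-1/2}\Big(\int P_+\cos2\pi y\,dy\Big)\sum_{l<m}\int\Gamma_l\operatorname{Re}\Pi_l\ge\frac{\sqrt m}{4\pi}.$$

The degree of $U$ in each variable is at most $L$, and no nontrivial relation $\sum n_ik_i=0$ has all $|n_i|\le L$. The substitution $y_i=z_i\cdot x$ therefore preserves the integral of $U$. So the maximum in (5.2) has integral at least $4c_0\sqrt m$ over $Q$. As it never exceeds $2\sqrt m$, (5.2) follows. ∎

**Lemma 5.2.** *Let $\alpha_1,\dots,\alpha_N\in(0,1]$ satisfy $\alpha_{j+1}\le\alpha_j/2$, and let $w\in L^2$ be real or complex. Suppose that the functions $wF_i$ have disjoint spectra, and that $\rho\asymp\alpha_{\tau(i)}$ on the spectrum of $wF_i$. Then*
$$\max_j|S_{\alpha_j}(wF)|\ge c_0\sqrt m\,|w|\mathbf 1_V-\Delta,\qquad\text{where }\|\Delta\|\le C\|w\|. \tag{5.3}$$

*Proof.* On the spectrum of $wF_i$, Assumption B gives
$$|\phi_{\alpha_j}(\rho)-\mathbf 1_{\{\tau(i)\le j\}}|\le C4^{-|j-\tau(i)|}.$$
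Put $\Delta^2=\sum_j|S_{\alpha_j}(wF)-w\sum_{\tau(i)\le j}F_i|^2$. Then
$$\|\Delta\|^2\le C\sum_i\|wF_i\|^2=C\|wF\|^2\le4C\|w\|^2 .$$
Now apply (5.2). ∎

C. *Choice of the frequencies.* Let Assumption C hold with $\inf|A|=0$. We need frequencies that increase with $i$, while the corresponding values of $\rho$ follow the permutation $\tau$. The zero of $A$ provides the necessary freedom.

Let $\mathbf a=(a_1,\dots,a_\nu)\in\mathbb T^\nu$, and let $\Omega$ be the closure of $\mathbb Z\mathbf a$. It is a finite union of cosets of a subtorus, and each coset contains $k\mathbf a$ for all $k$ in an arithmetic progression. The function $\mathcal A(\omega)=\sum c_le^{2\pi i\omega_l}$ has a zero $\omega_0\in\Omega$. By Assumption C it does not vanish on the whole coset of $\omega_0$. By analyticity there are a vector $\xi$ tangent to $\Omega$ and an integer $\beta\ge1$ such that
$$|\mathcal A(\omega_0+\sigma\xi)|\asymp|\sigma|^\beta,\qquad|\sigma|\le1. \tag{5.4}$$

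For $\eta>0$ let $\ell(\eta)$ be the least positive integer $\ell$ with two properties: any $\ell$ consecutive multiples of $\mathbf a$ are $\eta$-dense in $\Omega$, and the remainder in Assumption C has modulus at most $\eta$ for $|k|\ge\ell$. It is finite by compactness.

Given $m$ and numbers $\alpha_j$ as in Lemma 5.2, put
$$\Lambda=\max\{5L,((10L)^\gamma\alpha_1/\alpha_N)^{1/\beta}\},\qquad\sigma_i=\Lambda^{i-1-N},\qquad\eta=\frac{c_1\sigma_1^\beta}{NL},$$
$$\kappa_0=\frac{(\sigma_1^\beta/\alpha_1)^{1/\gamma}}{10L},\qquad\kappa_i=(\sigma_i^\beta/\alpha_{\tau(i)})^{1/\gamma}\quad(1\le i\le N).$$
Here $c_1$ is a small constant depending only on $r$. Note that $\kappa_i\ge10L\kappa_{i-1}$ for $1\le i\le N$.

**Lemma 5.3.** *Suppose that*
$$\kappa_0\ge\ell(\eta). \tag{5.5}$$
*Then $B=\{k\in\mathbb Z:|k|\le\kappa_0,\ \operatorname{dist}(k\mathbf a,\omega_0)\le\eta\}$ is not empty. The integers $k_i$ can be chosen so that the hypotheses of Lemmas 5.1 and 5.2 hold for every $w$ with spectrum in $B$.*

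*Proof.* By (5.5), $B$ is not empty, and there are integers $k_i\in[\kappa_i,2\kappa_i]$ with $\operatorname{dist}(k_i\mathbf a,\sigma_i\xi)\le\eta$. They satisfy $k_i\ge5Lk_{i-1}$. A frequency of $wF_i$ has the form
$$k=b\pm k_i+\sum_{j<i}n_jk_j,\qquad b\in B,\quad|n_j|\le L .$$
Summing a geometric series gives $\frac34k_i\le|k|\le\frac54k_i$. So the spectra are disjoint.

Likewise $k\mathbf a$ lies within $2NL\eta$ of $\omega_0+\sigma\xi$, for some $\sigma$ with $\frac34\sigma_i\le|\sigma|\le\frac54\sigma_i$. The function $\mathcal A$ is Lipschitz. For $c_1$ small enough, (5.4) and (5.5) therefore give $|k|^\gamma\rho(k)\asymp\sigma_i^\beta$. Thus $\rho(k)\asymp\sigma_i^\beta\kappa_i^{-\gamma}=\alpha_{\tau(i)}$. ∎

D. *Proof of the negative statements.*

*Proof of Theorem 5.1(ii).* Given $m$, select $\alpha_1,\dots,\alpha_N$ from the sequence $\alpha(n)$, each being the first later term that is at most half its predecessor. Then $\alpha_1/\alpha_N$ is bounded in terms of $m$ and the sequence. Hence (5.5) holds as soon as $\alpha_1$ is small enough.

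Apply (5.3) with $w=e_b$, $b\in B$, and pass to the real or the imaginary part of $wF$. For large $m$ we obtain a real polynomial $h$ of mean zero, with $|h|\le2$ and spectrum in $\{\rho\le C\alpha_1\}$, such that
$$\max_j|S_{\alpha_j}h|\ge c\sqrt m\quad\text{on a set of measure at least }c. \tag{5.6}$$

Do this for $m=16^l$, $l\ge l_0\ge1$. Denote the polynomial, the set of parameters and the set in (5.6) by $h_l$, $\mathcal P_l$ and $V_l$. Choose the successive values of $\alpha_1$ so small that
$$|S_\alpha h_{l'}|\le3\quad\text{for }\alpha\in\mathcal P_l,\ l'\ne l .$$
For $l'<l$ this is possible because $S_\alpha h_{l'}\to h_{l'}$ uniformly. For $l'>l$ it is possible by (2.2), because $\rho$ can be made arbitrarily small on the spectrum of $h_{l'}$. Put
$$\theta=1+\sum_{l\ge l_0}2^{-l-2}h_l(\cdot-u_l).$$
This is a continuous density with values in $[\frac12,\frac32]$. On $V_l+u_l$ we have $\max_{\alpha\in\mathcal P_l}|S_\alpha\theta|\ge c2^{l-2}-2$.

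Take the $u_l$ independent and uniform. By the Borel–Cantelli lemma and Fubini's theorem, almost surely almost every $x$ lies in infinitely many of the sets $V_l+u_l$. This proves (5.1), so (a) fails. ∎

*Proof of Theorem 5.2(ii).* Fix $m$ and take $\alpha_j=2^{1-j}\alpha_1$. Then $\eta$ depends only on $m$. Let $\mu(\eta)$ be the Haar measure of a ball of radius $\eta$ in $\Omega$. For small $c_1$ the balls concerned are Euclidean, so $\mu(2\eta)\le2^\nu\mu(\eta)$.

Choose $\alpha_1$ so that $2\kappa_0\mu(\eta)=n$. Thus $\alpha_1=c(m)n^{-\gamma}$. By hypothesis, and since $\gamma>1/2$, there are arbitrarily large $n$ for which (5.5) holds and
$$\delta_n\le\alpha_N\le\alpha_1\le n^{-1/2}.$$
Equidistribution of $k\mathbf a$ in $\Omega$ gives $|B|\sim n$ and $|B+B|\le2^{\nu+2}|B|$ for large $n$.

Put $w=|B|^{-1/2}\sum_{k\in B}e_k$. Then $\|w\|=1$ and $|w|^2\le|B|$. By the Cauchy–Schwarz inequality,
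$$\int|w|^4\ge\frac{|B|^2}{|B+B|}\ge c|B| .$$
Consequently $|w|\ge c\sqrt n$ on a set of measure at least $c/n$. After a suitable translation of $w$, this set meets $V$ in measure at least $cc_0/n$. Chebyshev's inequality shows that $\Delta\le C\sqrt n$ on at least half of the intersection.

Now use (5.3), pass to the real or imaginary part of $wF$, and translate once more. For large $m$ we obtain a real $h$ with $\|h\|\le2$ such that the vectors $Z_i=(S_{\alpha_j}h(X_i))_{j\le N}$ satisfy
$$\mathbf P\{|Z_1|_\infty\ge c\sqrt{mn}\}\ge c/n. \tag{5.7}$$
The last translation exists because the $p$-probabilities of the translates of a set average to its measure.

Put $T_ng=\sup\{|\mathbb G_nS_\alpha g|:\delta_n\le\alpha\le n^{-1/2}\}$. Suppose that $T_ng=O_P(1)$ for every $g\in L^2$. By Lemma 2.2, for each $\epsilon>0$ there is $C_\epsilon$ such that $\mathbf P\{T_nh>C_\epsilon\}\le\epsilon$ whenever $\|h\|\le2$. Let $Z_i'$ be independent copies of the $Z_i$. Lévy's inequality for symmetric summands gives
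$$\mathbf P\Big\{\max_i|Z_i-Z_i'|_\infty>2C_\epsilon\sqrt n\Big\}\le2\,\mathbf P\Big\{\Big|\sum_i(Z_i-Z_i')\Big|_\infty>2C_\epsilon\sqrt n\Big\}\le4\epsilon .$$

Each coordinate of $Z_1'$ has modulus at most $3\sqrt M$ with probability at least $1/2$. Hence, for large $m$, (5.7) shows that the left side is at least $1-e^{-c/2}$. Since $c$ depends on neither $m$ nor $\epsilon$, this is a contradiction. So $T_ng$ is not bounded in probability for some $g$.

Let $f=K^*g$, and enumerate $\delta_n$ and the rationals of $[\delta_n,n^{-1/2}]$. Let $\hat\alpha_n$ be the first of these points at which $|\langle\hat\theta_\alpha-\hat\theta_{n^{-1/2}},f\rangle|$ is at least half its supremum over the interval. This is a rule, and (2.3) and (2.4) give
$$\sqrt n\,|\langle\hat\theta_{\hat\alpha_n}-\theta,f\rangle|\ge\tfrac12T_ng-O_P(1).\qquad∎$$

E. *The uniform error.* One may also restrict the functionals instead of the rules. In the periodic boxcar model very little is needed.

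**Theorem 5.3.** *Let $r$ be uniform on an arc of irrational length $a$, and let the filter be smooth. Then (a)–(c) hold for $W(u)=\log\log(e^e/u)$. They fail if $W(u)=o(\log\log(1/u))$ as $u\to0$.*

*Proof.* Here $\rho(k)\asymp\operatorname{dist}(ka,\mathbb Z)/|k|$ for $k\ne0$. In part C we may take $\Omega=\mathbb T$, $\omega_0=0$ and $\beta=\gamma=1$. If $q$ is the denominator of a convergent of $a$, then $\ell(2/q)\le q$.

With $\alpha_j=2^{1-j}\alpha_1$, both $\eta$ and $\sigma_1/(10L)$ exceed $\exp(-CN^2)$. Given a large $q$, take the largest $m$ with $\exp(CN^2)\le q/2$, and put $\alpha_1=q^{-2}$. Then (5.5) holds, $m\asymp\log\log q$ and $\alpha_N\ge q^{-3}$. By (5.3) with $w=1$, we have $S^*F\ge c\sqrt m$ on a set of measure at least $c$. On the other hand
$$\|F\|_W^2\le4W(cq^{-3})=o(m).$$
This contradicts (4.1) and proves the second assertion.

For the first assertion we use a martingale argument in the spirit of [8] and [5]. Let $h$ have mean zero, and let $h_b$ be its part with frequencies $2^b\le|k|<2^{b+1}$. Put
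$$U_sh=\frac1s\sum_{i=0}^{s-1}h(\cdot+ia),\qquad T_jh=\sum_{0\le b<j}(I-U_{2^{j-b}})h_b .$$
At a frequency of $h_b$, the multiplier of $U_{2^{j-b}}$ is $1+O(2^j\rho)$ and also $O(1/(2^j\rho))$. For $b\ge j$ we have $2^j\rho\le C$. So the multipliers of $T_j$ satisfy (2.7) for $k\ne0$. We claim that
$$\Big\|\max_{j\le J}|T_jh|\Big\|^2\le C\log J\,\|h\|^2,\qquad J\ge8. \tag{5.8}$$

Write $(T_jh)_{j\le J}=\sum_b\mathbf h_b$, where $\mathbf h_b$ collects the terms containing $h_b$. Let $\|\cdot\|_*$ be the norm of $L^2(\mathbb T;\ell^\infty)$. The maximal ergodic theorem gives $\|\mathbf h_b\|_*\le3\|h_b\|$.

We have $\mathbf h_b=\psi_b*\mathbf h_b$, where $\tilde\psi_b(k)=\zeta(2^{-b}k)$ for a fixed smooth $\zeta$ with compact support away from zero. The $L^1$ norms of $\psi_b$, of its derivative and of its primitive of mean zero are $O(1)$, $O(2^b)$ and $O(2^{-b})$.

Let $\mathcal D_l$, $l\ge1$, be the dyadic martingale differences. The operator $u\mapsto\mathcal D_l(\psi_b*u)$ has norm $O(1)$ on $L^1$. On $L^\infty$ its norm is $O(2^{-|l-b|})$: use the derivative if $l>b$, and the primitive if $l\le b$. Schur's test, applied to the modulus of its kernel, gives
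$$\|\mathcal D_l\mathbf h_b\|_*\le C2^{-|l-b|/2}\|h_b\| .$$

For $s\ge2$ the norm of $\ell^s$ satisfies $|x+y|_s^2+|x-y|_s^2\le2|x|_s^2+2(s-1)|y|_s^2$; see [1]. For $s=\log J$ this norm is within a factor $e$ of the maximum norm on $\mathbb R^J$. Applying the inequality at each step of the martingale, we find
$$\Big\|\sum_b\mathbf h_b\Big\|_*^2\le e^2\log J\sum_l\Big(\sum_bC2^{-|l-b|/2}\|h_b\|\Big)^2\le C\log J\,\|h\|^2 .$$
This is (5.8). By (2.7), it also holds with $E_{2^{-j}}$ in place of $T_j$.

Finally let $h\in H_W$ and $J_i=2^{2^i}$. Let $h^{(i)}$ be the part of $h$ on which $2^{-J_{i+1}}\le\rho<2^{-J_i}$. Then $\sum2^i\|h^{(i)}\|^2<\infty$. In particular $\sum\|h^{(i)}\|<\infty$, so $E_{2^{-j}}h\to h$ almost everywhere along $j=J_i$. By (5.8), the functions $\max_{j\le J_{i+1}}|E_{2^{-j}}h^{(i)}|$ have square summable norms, and so tend to zero almost everywhere. Thus $E_{2^{-j}}h\to h$ almost everywhere, and Lemma 2.3 gives (a). ∎

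F. *An error in the plane.* Comparison with Corollary 4.1(iii) might suggest that periodicity is the cause of the failure. Consider, however, the log-concave density
$$r(x)=\tfrac12(x_1+x_2)e^{-x_1-x_2},\qquad x_1,x_2>0, \tag{5.9}$$
on $\mathbb R^2$. It satisfies Assumption A, and its characteristic function has no zeros. In fact
$$\rho(t)\asymp\frac{1+|t_1+t_2|}{(1+t_1^2)(1+t_2^2)} .$$

**Theorem 5.4.** *For the error (5.9) and $W=1$, statements (a)–(c) fail for every filter.*

*Proof.* Given $m$, take $\alpha_j=2^{1-j}\alpha_1$ and put
$$s_i=\big((10L)^42^N\big)^i,\qquad k_i=\big\lceil(s_i/\alpha_{\tau(i)})^{1/4}\big\rceil,\qquad z_i=(k_i,s_i-k_i).$$
Choose $\alpha_1$ so small that $k_1\ge4s_N$. Both $k_i$ and $s_i$ increase by a factor of at least $5L$ at each step.

Fix $w\in L^2$ with $|w|\ge1$ on $Q$ and spectrum in $\{|t_1|+|t_2|\le1\}$. On the spectrum of $wF_i$ we have
$$\tfrac34k_i\le|t_1|\le\tfrac54k_i,\qquad\tfrac34s_i\le|t_1+t_2|\le\tfrac54s_i .$$
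So these spectra are disjoint, $|t_2|\asymp k_i$, and $\rho\asymp s_ik_i^{-4}\asymp\alpha_{\tau(i)}$. Since $\|wF\|\le2\|w\|$, inequality (5.3) contradicts (4.1) for large $m$. ∎

## REFERENCES

1. Ball K., Carlen E. A., Lieb E. H. Sharp uniform convexity and smoothness inequalities for trace norms. — Invent. Math., 1994, v. 115, p. 463–482.
2. Billingsley P. Convergence of Probability Measures. 2nd ed. New York: Wiley, 1999.
3. Butucea C., Comte F. Adaptive estimation of linear functionals in the convolution model and applications. — Bernoulli, 2009, v. 15, p. 69–98.
4. Carleson L. On convergence and growth of partial sums of Fourier series. — Acta Math., 1966, v. 116, p. 135–157.
5. Demeter C., Di Plinio F. Logarithmic $L^p$ bounds for maximal directional singular integrals in the plane. — J. Geom. Anal., 2014, v. 24, p. 375–416.
6. Einmahl U., Mason D. M. Uniform in bandwidth consistency of kernel-type function estimators. — Ann. Statist., 2005, v. 33, p. 1380–1403.
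7. Giné E., Nickl R. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. — Probab. Theory Related Fields, 2009, v. 143, p. 569–596.
8. Grafakos L., Honzík P., Seeger A. On maximal functions for Mikhlin–Hörmander multipliers. — Adv. Math., 2006, v. 204, p. 363–378.
9. Johnstone I. M., Raimondo M. Periodic boxcar deconvolution and diophantine approximation. — Ann. Statist., 2004, v. 32, p. 1781–1804.
10. Karagulyan G. A. On unboundedness of maximal operators for directional Hilbert transforms. — Proc. Amer. Math. Soc., 2007, v. 135, p. 3133–3141.
11. Karagulyan G. A. On Weyl multipliers of the rearranged trigonometric system. — arXiv:2004.01003, 2020.
12. Kashin B. S., Saakyan A. A. Orthogonal Series. Providence: Amer. Math. Soc., 1989.
13. Lacey M., Thiele C. A proof of boundedness of the Carleson operator. — Math. Res. Lett., 2000, v. 7, p. 361–370.
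14. Nikishin E. M., Ul'yanov P. L. On absolute and unconditional convergence. — Uspekhi Mat. Nauk, 1967, v. 22, no. 3, p. 240–242.
15. van Rooij A. C. M., Ruymgaart F. H., van Zwet W. R. Asymptotic efficiency of inverse estimators. — Teor. Veroyatnost. i Primenen., 1999, v. 44, p. 826–844.
16. Söhl J., Trabs M. A uniform central limit theorem and efficiency for deconvolution estimators. — Electron. J. Stat., 2012, v. 6, p. 2486–2518.
17. Stein E. M. On limits of sequences of operators. — Ann. of Math., 1961, v. 74, p. 140–170.
18. Trabs M. Information bounds for inverse problems with application to deconvolution and Lévy models. — Ann. Inst. H. Poincaré Probab. Statist., 2015, v. 51, p. 1620–1650.
19. van der Vaart A. W. On differentiable functionals. — Ann. Statist., 1991, v. 19, p. 178–204.
20. van der Vaart A. W., Wellner J. A. Weak Convergence and Empirical Processes. New York: Springer, 1996.
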